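# THE SQUARE ROOT LAW FOR OPTIMAL CONTROLS WITH A MOVING CONTROL SET: THREE STATE CONSTRAINTS VERSUS FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study normal extremals of control-affine problems with $r$ smooth state constraints, a cost that is strongly convex in the control, and a convex control set $U(t)$ with concave modulus of continuity $\omega$ in the Hausdorff metric. For Lipschitz $U$, and under a constraint qualification, Shvartsman and Vinter proved that the control is Hölder continuous with index $1/2$ when $r=1$. For $r>1$ they obtained only a lim inf substitute. We determine how far this square root law extends. With no constraint qualification beyond normality, the control has modulus $O(\sqrt\omega)$ if $r\le3$, or if $\omega$ satisfies Zygmund's condition $\int_0^\delta\omega(s)\,ds/s=O(\omega(\delta))$. In the Lipschitz case this gives index $1/2$ for every $r$. For each $\omega$ violating Zygmund's condition, we construct a convex problem with four linear state constraints in which the law fails. For all $r$ and $\omega$, the loss is at most a factor of order $(\log(1/\omega)/\log\log(1/\omega))^{1/2}$. This loss occurs for logarithmic moduli with $r=4$.

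**Key Words.** Optimal control, state constraints, modulus of continuity, counter-examples.

**AMS Subject Classification.** Primary: 49N60. Secondary: 49K15.

## 1 Introduction

This paper concerns the problem

$$(\mathcal P)\quad\left\{\begin{array}{l}\text{Minimize } g(x(S),x(T))+\int_S^T L(t,x(t),u(t))\,dt\\ \text{over } x\in W^{1,1}([S,T];\mathbb R^n)\text{ and measurable }u:[S,T]\to\mathbb R^m\text{ such that}\\ \dot x(t)=f(t,x(t))+G(t,x(t))u(t),\quad u(t)\in U(t)\quad\text{a.e.},\\ h_j(t,x(t))\le0\quad\text{for all } t,\ \ j=1,\dots,r,\\ (x(S),x(T))\in C.\end{array}\right.$$

Here $C$ is closed, each $U(t)$ is closed and convex, the $h_j$ have locally Lipschitz gradients, and $L$ is strongly convex in $u$. A pair $(x,u)$ satisfying the constraints is called a process.

Suppose that $U(\cdot)$ has modulus of continuity $\omega$ in the Hausdorff metric. We say that a control $\bar u$ obeys the *square root law* if, for some $K$ and all sufficiently close $s,t$,

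$$|\bar u(t)-\bar u(s)|^2\le K\omega(|t-s|).\tag{1.1}$$

This is the classical estimate for the projection of a point onto a moving convex set. We ask whether it survives the presence of state constraints.

Hager [7] and Malanowski [8] proved Lipschitz continuity of optimal controls when the constraints are smooth inequalities satisfying a linear independence condition. Galbraith and Vinter [6] treated a fixed convex control set under a positive linear independence condition.

The closest earlier work is that of Shvartsman and Vinter [10], who considered Lipschitz moving sets, $\omega(\delta)=\delta$. They gave an example with a square root singularity. They proved (1.1) for normal extremals when $r=0$ and, under a constraint qualification, when $r=1$. For $r>1$ they obtained *lower* Hölder continuity, which bounds only a lim inf of Hölder quotients ([10], Thm. 4.3). A similar division appears in the work of Bettiol and Frankowska [1], which builds on [5]. Under hypotheses on the Hamiltonian, they obtain Hölder continuity for smooth state constraint sets and lower Hölder continuity for less regular ones.

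We show that the number of constraints does matter, but that the division lies between three and four, and cannot be seen on the Hölder scale. Under the hypotheses of Section 3:

*The square root law holds for all normal extremals of all problems with given $r$ and $\omega$ if and only if $r\le3$ or $\omega$ satisfies Zygmund's condition.*

In particular, lower Hölder continuity in [10] can be replaced by Hölder continuity, and the constraint qualification can be dropped. On the other hand, the law fails with $r=4$ for moduli arbitrarily close to the Lipschitz one, even when the constraint qualification of [10] holds. We also find the order of the largest possible loss in (1.1), which is the factor $\log(1/\omega)/\log\log(1/\omega)$.

The analysis in [10] estimates the state constraint multipliers. We estimate instead a scalar function $E$, a modified Hamiltonian evaluated along the extremal. Regularity of the Hamiltonian was studied by Palladino and Vinter [9] for data of bounded variation in time. Our $E$ has bounded lower oscillation in the sense of Coifman and Rochberg [3]. Under Zygmund's condition, a dyadic argument like those of Campanato [2] and Spanne [11] then suffices. For other moduli, one must decide how high a peak $E$ can have.

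The counter-examples rest on the following effect. Two constraints touched in rapid alternation exert a steady force, although the sum of their slacks stays positive. One such pair acting before a given time, and a second pair acting after it, allow a high peak.

We close with notation. The closed unit ball is $\mathcal B$, the Hausdorff distance is $d_H$, and $C^{1+}$ means differentiable with locally Lipschitz gradient. The mean and the oscillation of a function on an interval $I$ are written $\operatorname{av}_I$ and $\operatorname{osc}_I$. The constant $K$ may change from line to line. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Every modulus is subadditive and satisfies

$$\omega(\delta)\min\{1,\tau/\delta\}\le\omega(\tau)\qquad(\delta>0,\ \tau\ge0).\tag{1.2}$$

In particular, $\tau\le K\omega(\tau)$ for bounded $\tau$.

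## 2 Normal Extremals

Write $\mathcal H(t,x,q,u)=\langle q,f(t,x)+G(t,x)u\rangle-L(t,x,u)$.

**Definition 2.1** A process $(\bar x,\bar u)$ is a *normal extremal* if there are $p\in W^{1,1}$ and finite non-negative Borel measures $\mu_1,\dots,\mu_r$ such that, with

$$q(t)=p(t)+\sum_j\int_{[S,t)}\nabla_xh_j(s,\bar x(s))\,\mu_j(ds),$$

the following hold:

- $-\dot p(t)\in\operatorname{co}\partial_x\mathcal H(t,\bar x(t),q(t),\bar u(t))$ a.e.;
- $\bar u(t)$ maximizes $\mathcal H(t,\bar x(t),q(t),\cdot)$ over $U(t)$ a.e.;
- $\operatorname{supp}\mu_j\subset\{t: h_j(t,\bar x(t))=0\}$ for each $j$;
- $\big(p(S),\,-p(T)-\sum_j\int_{[S,T]}\nabla_xh_j\,d\mu_j\big)\in\partial g(\bar x(S),\bar x(T))+N_C(\bar x(S),\bar x(T))$.

Here $\partial$ and $N_C$ are the limiting subdifferential and normal cone. These are the conditions of the Maximum Principle with cost multiplier one [12]. Conditions under which minimizers are normal extremals are given in [6].

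## 3 Conditions for the Square Root Law

The hypotheses refer to a given process $(\bar x,\bar u)$ and a modulus $\omega$.

**(H1)** $f$, $G$, $L$ and $g$ are locally Lipschitz.

**(H2)** Each $h_j$ is $C^{1+}$ near the graph of $\bar x$.

**(H3)** Each $U(t)$ is nonempty, closed and convex, and $d_H(U(s),U(t))\le k_U\,\omega(|t-s|)$ for some constant $k_U$.

**(H4)** For some $\sigma>0$, the function $L(t,\bar x(t),\cdot)-\frac\sigma2|\cdot|^2$ is convex for every $t$.

For $\omega(\delta)=\delta$, these are the standing hypotheses of [10] without the requirement that $L$ be differentiable in $u$. We use Zygmund's condition in the form

**(Z)** $\displaystyle\sum_{k\ge0}\omega(2^{-k}\delta)=O(\omega(\delta))$ as $\delta\downarrow0$.

This is equivalent to the integral form in the abstract. Put $\Phi(A)=\log A/\log\log A$ for $A\ge16$.

**Theorem 3.1** *Let $(\bar x,\bar u)$ be a normal extremal and assume (H1)–(H4). Then $\bar u$ has a continuous representative, with the following properties.*

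*(A) If $\omega$ satisfies (Z), then $\bar u$ obeys the square root law, whatever the value of $r$.*

*(B) If $r\le3$, then $\bar u$ obeys the square root law, whatever the modulus $\omega$.*

*(C) In all cases there is $K$ such that, whenever $\delta=|t-s|>0$ is sufficiently small,*

$$|\bar u(t)-\bar u(s)|^2\le K\,\omega(\delta)\,\Phi(1/\omega(\delta)).$$

The constants may depend on the extremal and its multipliers. Since powers satisfy (Z), part (A) settles the case left open in [10].

**Corollary 3.2** *Assume (H1)–(H4) with $\omega(\delta)=\delta^\alpha$, $0<\alpha\le1$. For any $r$, the control of a normal extremal is Hölder continuous with index $\alpha/2$.*

## 4 Counter-Examples

Nothing better than (1.1) can hold, even without state constraints. The following example extends the idea of Example 4.1 in [10].

**Example 4.1** Take any $\varphi:[0,1]\to[-\pi/3,\pi/3]$ with $|\varphi(t)-\varphi(s)|^2\le\omega(|t-s|)$, for instance a small multiple of $\sqrt\omega$. Set

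$$\bar u=(\sin\varphi,\cos\varphi),\qquad U(s)=\operatorname{co}\{\bar u(t)+(0,\omega(|t-s|)):t\in[0,1]\}.$$

Then (H3) holds by subadditivity. The point $u$ generated by $t$ satisfies

$$\langle\bar u(s),u-\bar u(s)\rangle\ge-\tfrac12|\varphi(t)-\varphi(s)|^2+\tfrac12\omega(|t-s|)\ge0.$$

So $\bar u(s)$ is the point of $U(s)$ nearest the origin, and $\bar u$ is the optimal control for the cost $\int|u|^2dt$ with dynamics $\dot x=0$.

Our main examples have $x\in\mathbb R^4$, $u\in\mathbb R^6$, free endpoints, and the form

$$(\mathcal Q)\quad\left\{\begin{array}{l}\text{Minimize }\langle b,x(1)\rangle+\frac12\int_0^1|u(t)|^2dt\quad\text{subject to}\\ \dot x_j=u_j,\quad x_j\ge0\quad(j=1,\dots,4),\qquad u(t)\in U(t).\end{array}\right.$$

We call such a problem *regular with modulus $\omega$* if it has the following three properties.

1. The sets $U(t)$ are compact and satisfy (H3).
2. There is a unique optimal control $\bar u$. It is continuous and belongs to a normal extremal.
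3. For each $t$, $U(t)=\{\psi_t\le0\}$ for a convex $C^{1+}$ function $\psi_t$, and the five vectors $\nabla\psi_t(\bar u(t))$ and $G^T\nabla_xh_j$ ($j=1,\dots,4$) are linearly independent.

Property 3 gives the constraint qualification (H6A)(ii) of [10]. As there, the $C^{1+}$ bounds on $\psi_t$ need not be uniform in $t$.

**Theorem 4.2** *Let $\omega$ be a modulus.*

*(A) If (Z) fails, there is a regular problem $(\mathcal Q)$ with modulus $\omega$ for which*

$$\limsup_{|t-s|\to0}\frac{|\bar u(t)-\bar u(s)|^2}{\omega(|t-s|)}=\infty.$$

*(B) Suppose that $\omega(\delta\,\omega(\delta))\ge\frac12\omega(\delta)$ for arbitrarily small $\delta>0$. Then there is a regular problem $(\mathcal Q)$ with modulus $\omega$ for which*

$$\limsup_{|t-s|\to0}\frac{|\bar u(t)-\bar u(s)|^2}{\omega(|t-s|)\,\Phi(1/\omega(|t-s|))}>0.$$

Inactive constraints can be added at will, so part (A) and Theorem 3.1 give the equivalence stated in the introduction.

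Part (B) applies if $\omega(\delta)=(\log(1/\delta))^{-a}$ near $0$, for any $a>0$. Thus Theorem 3.1(C) is sharp for these moduli when $r\ge4$, and even a Dini condition on $\sqrt\omega$ does not restore the law. We do not determine the exact loss for moduli that satisfy neither (Z) nor the hypothesis of (B).

Part (A) applies arbitrarily close to the Lipschitz case. Let $\omega_0$ be any modulus with $\omega_0(\delta)/\delta\to\infty$ as $\delta\downarrow0$. Choose positive $c_i\ge i\sum_{l<i}c_l$, and then $\delta_i\downarrow0$ with $c_i\delta_i\le2^{-i}\omega_0(\delta_i)$. The modulus $\omega(\delta)=\sum_ic_i\min\{\delta,\delta_i\}$ is at most $\omega_0$, by (1.2). It violates (Z) because $\omega(i\delta_i)\le2\omega(\delta_i)$.

## 5 Preliminary Analysis

Fix a normal extremal and define the slacks and the cumulative multipliers by

$$z_j(t)=-h_j(t,\bar x(t)),\qquad\nu_j(t)=\mu_j((S,t)).$$

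The first lemma reduces the Maximum Principle to a single inequality. The comparison and continuity arguments in its proof follow those of [10], Lemmas 5.1 and 5.3.

**Lemma 5.1** *Assume (H1)–(H4). Then $\bar u$ has a continuous representative and $z$ is $C^1$. There is a continuous function $E$ such that*

$$D(s,t):=E(s)-E(t)-\langle\nu(t)-\nu(s),\dot z(t)\rangle\tag{5.1}$$

*satisfies*

$$D(s,t)\ge\tfrac\sigma2|\bar u(t)-\bar u(s)|^2-K\omega(|t-s|)\qquad\text{for all }s,t\in[S,T].\tag{5.2}$$

**Proof.** Redefine $q(S)$ as $q(S^+)$, and put $y(t)=G^T(t,\bar x(t))q(t)$. For every $t$, take $\bar u(t)$ to be the unique maximizer of $\langle y(t),u\rangle-L(t,\bar x(t),u)$ on $U(t)$. Call the maximum value $H(t)$.

The function $y$ is bounded, all the $U(t)$ meet a fixed ball, and $L(t,\bar x(t),u)\ge\frac\sigma2|u|^2-K(1+|u|)$. Hence $\bar u$ is bounded, and so $\bar x$ and $p$ are Lipschitz. The functions

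$$a_j=G^T\nabla_xh_j,\qquad c_j=\nabla_th_j+\langle\nabla_xh_j,f\rangle,$$

evaluated along $\bar x$, are therefore Lipschitz. Put $v_j=-c_j-\langle a_j,\bar u\rangle$, so that $v=\dot z$ a.e. We also have

$$y(t)-y(s)=\sum_j(\nu_j(t)-\nu_j(s))\,a_j(t)+O(|t-s|).\tag{5.3}$$

Choose $u'\in U(s)$ within $k_U\omega(|t-s|)$ of $\bar u(t)$. By (H4),

$$H(s)\ge\langle y(s),u'\rangle-L(s,\bar x(s),u')+\tfrac\sigma2|u'-\bar u(s)|^2.$$

Replacing $u'$ by $\bar u(t)$, and $(s,\bar x(s))$ by $(t,\bar x(t))$ in $L$, costs $O(\omega(|t-s|))$. Thus

$$H(s)-H(t)+\langle y(t)-y(s),\bar u(t)\rangle\ge\tfrac\sigma2|\bar u(t)-\bar u(s)|^2-K\omega(|t-s|).$$

Set $E=H+\langle\nu,c\rangle$. By (5.3) and the Lipschitz continuity of $c$, we obtain (5.2) with $v$ in place of $\dot z$.

Adding the inequalities for $(s,t)$ and $(t,s)$ gives

$$\sigma|\bar u(t)-\bar u(s)|^2\le-\langle\nu(t)-\nu(s),v(t)-v(s)\rangle+K\omega(|t-s|).\tag{5.4}$$

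Since $v$ is bounded, $\bar u$ has one-sided limits, is left continuous, and is continuous wherever $\nu$ is. This includes the points $S$ and $T$.

If $\mu_j(\{t\})>0$ at an interior point, then $z_j$ has a minimum there, so $v_j(t^+)\ge0\ge v_j(t^-)$. Now (5.4) gives $\bar u(t^+)=\bar u(t)$. Hence $\bar u$ is continuous and $\dot z=v$ everywhere. Finally, the jump of $E$ at an interior point is $-\sum_j\mu_j(\{t\})\dot z_j(t)=0$. $\square$

Let $\varepsilon>0$. We call a triple $(z,\nu,E)$ an *$\varepsilon$-system* on a compact interval $J$ if:

- $z:J\to[0,\infty)^r$ is $C^1$, and $E$ is continuous;
- each $\nu_j$ is nondecreasing, left continuous, and locally constant on $\{z_j>0\}$;
- the function $D$ defined by (5.1) satisfies $D\ge-\varepsilon$ on $J\times J$.

An extremal thus gives a $K\omega(|J|)$-system on every interval $J\subset[S,T]$.

Put $W_s(t)=\langle\nu(t)-\nu(s),z(t)\rangle$. Since $z_j\,d\nu_j=0$, integration by parts shows that $W_s$ is Lipschitz, with

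$$\dot W_s(t)=\langle\nu(t)-\nu(s),\dot z(t)\rangle=E(s)-E(t)-D(s,t)\quad\text{a.e.}\tag{5.5}$$

**Lemma 5.2** *For an $\varepsilon$-system on $J$ and any $s\in J$,*

$$\operatorname{av}_JD(s,\cdot)\le E(s)-\operatorname{av}_JE.$$

*In particular, $\operatorname{av}_JE\le\min_JE+\varepsilon$.*

**Proof.** The function $W_s$ is non-positive at the left end of $J$ and non-negative at the right end. Integrate (5.5) over $J$. $\square$

The next two lemmas bound $\operatorname{osc}_IE$, where $I$ is the middle third of $J$. They share the following preparation.

Divide $z$ and $E$ by $\varepsilon$, so that $\varepsilon=1$. Add a constant to $E$ so that $\min_JE=-4$. Let $t^*$ maximize $E$ on $I$, and put $N=E(t^*)$. Then $\operatorname{osc}_IE\le N+4$.

By Lemma 5.2, each outer third of $J$ contains a point where $E\le-1$. So, for $0\le k<N$, the component of $\{E>k\}$ containing $t^*$ has closure

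$$T_k=[s_k,t_k]\subset\operatorname{int}J,\qquad E(s_k)=E(t_k)=k.$$

We say that the index $j$ *acts* on $[s,t]\subset T_0$ if $\nu_j(s)<\nu_j(t)$. In that case $z_j=\dot z_j=0$ at some point of $[s,t]$.

**Lemma 5.3** *If $r\le3$, every $\varepsilon$-system on $J$ satisfies $\operatorname{osc}_IE\le19\varepsilon$.*

**Proof.** By adding indices that never act, we may assume $r=3$.

*(a) If $k+3<N$, at least two indices act on $[s_k,s_{k+3}]$.*

If none acts, then $D(s_k,s_{k+3})=-3$, which is impossible. Suppose only $j$ acts, and let $\tau$ be the last zero of $z_j$ in the interval. Then $D(s_k,\tau)=k-E(\tau)$, so $E(\tau)\le k+1$ and $\tau<s_{k+3}$. For $\tau<s\le s_{k+3}$ we have $D(s,s_{k+3})=E(s)-k-3$, so $E(s)\ge k+2$. This contradicts the continuity of $E$.

*(b) If $k+5<N$, all three indices act on $T_k$.*

On $T_k$ put

$$M_j=\nu_j(t_k)-\nu_j(s_k),\qquad\theta_j(t)=\frac{\nu_j(t)-\nu_j(s_k)}{M_j}\in[0,1],$$

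with $\theta_j=0$ if $M_j=0$. The inequality $(1-\lambda)D(s_k,t)+\lambda D(t_k,t)\ge-1$ gives

$$\sum_jM_j(\theta_j(t)-\lambda)\,\dot z_j(t)\le-1\qquad(t\in T_{k+2},\ 0\le\lambda\le1).\tag{5.6}$$

By (a), some index $j$ acts on $T_{k+2}$. So $M_j>0$, and $\dot z_j(t)=0$ for some $t\in T_{k+2}$. If $M_i=0$ for another index $i$, take $\lambda=\theta_{i'}(t)$, where $i'$ is the third index. The left side of (5.6) then vanishes, a contradiction.

*(c) If $k+13<N$, some index acts on $[s_k,s_{k+2}]$ but not on $[s_{k+2},s_{k+7}]$.*

Keep the notation of (b), and set

$$F_\lambda(t)=\sum_jM_j(\theta_j(t)-\lambda)z_j(t)=(1-\lambda)W_{s_k}(t)+\lambda W_{t_k}(t).$$

This function is nonincreasing in $\lambda$. By (5.5) and (5.6), it is strictly decreasing in $t\in T_{k+2}$. The median $\lambda(t)$ of $\theta_1(t),\theta_2(t),\theta_3(t)$ is nondecreasing. Hence $F(t)=F_{\lambda(t)}(t)$ is strictly decreasing on $T_{k+2}$.

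Where $F(t)<0$, one number $\theta_i(t)$ is strictly smaller than the other two, and $z_i(t)>0$. This index remains the smallest near $t$. On the left this follows from left continuity. On the right it holds because $\theta_i$ is locally constant and the others are nondecreasing. So on an interval where $F<0$, one fixed $z_i$ is positive.

If $F(s_{k+7})\le0$, then $F<0$ on $T_{k+8}$, so some index does not act there. This contradicts (b). Therefore $F>0$ on $[s_{k+2},s_{k+7}]$.

At each point $t$ of this interval, one number $\theta_i(t)$ is strictly larger than the other two, and $z_i(t)>0$. We check that this index is also locally constant. On the left we again use left continuity. If $t<s_{k+7}$, then $F(t^+)>0$. So the right limits $\theta_j(t^+)$ have a strictly largest member, whose index $i'$ satisfies $z_{i'}(t)>0$. Then

$$\theta_{i'}(t)=\theta_{i'}(t^+)\ge\theta_i(t^+)\ge\theta_i(t),$$

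which forces $i'=i$. Thus one fixed $z_i$ is positive on $[s_{k+2},s_{k+7}]$, and $\theta_i(s_{k+2})>0$. This proves (c).

Now suppose $N>15$. By (c) with $k=0$, some index does not act on $[s_2,s_7]$. By (c) with $k=2$, some index acts on $[s_2,s_4]$ but not on $[s_4,s_9]$. These indices differ, and neither acts on $[s_4,s_7]$. This contradicts (a). $\square$

**Lemma 5.4** *Consider an $\varepsilon$-system on $J$ with $r\ge1$. Suppose that $|\dot z_j|\le b_1$ for all $j$, that $\sum_j\operatorname{osc}_J\nu_j\le b_2$, and that $A\ge\max\{16,\,b_1b_2/\varepsilon\}$. Then*

$$\operatorname{osc}_IE\le K_r\,\varepsilon\,\Phi(A),$$

*where $K_r$ depends only on $r$.*

**Proof.** After the normalization we have $b_1b_2\le A$. In this proof, $T_k=[s_k,t_k]$ denotes the interval of level $2k$. Here $0\le k\le\bar k$, where $\bar k$ is the largest integer with $2\bar k<N$. We may assume $\bar k\ge2$. Put $\ell_k=t_k-s_k$.

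By (5.5), both $W_{s_k}$ and $W_{t_k}$ have derivative at most $1$ on $T_k$ and at most $-1$ on $T_{k+1}$. On $T_k$ we therefore have

$$0\le W_{s_k}(t)\le t-s_k,\qquad0\le-W_{t_k}(t)\le t_k-t.$$

Adding these gives

$$\langle\nu(t_k)-\nu(s_k),z(t)\rangle\le\ell_k\qquad(t\in T_k).\tag{5.7}$$

We also get $\ell_{k+1}\le-W_{t_k}(t_{k+1})\le t_k-t_{k+1}$. Applying this with $k+1$ in place of $k$ yields

$$W_{s_k}(t)-W_{s_k}(t_{k+1})\ge t_{k+1}-t\ge\ell_{k+2}\qquad(t\in T_{k+2}).\tag{5.8}$$

Fix $\rho>1$. Call $k\in\{0,\dots,\bar k-2\}$ *fast* if $\ell_k>\rho\,\ell_{k+2}$, and *slow* otherwise.

*Fast indices.* By (5.8), $W_{s_k}(t^*)\ge\ell_{k+2}$. So some $j$ acts on $[s_k,t^*]$ and has $b_2z_j(t^*)\ge\ell_{k+2}$. Since $z_j$ has a zero in $T_k$,

$$\ell_{k+2}\le b_2z_j(t^*)\le A\,\ell_k.$$

Assign one such $j$ to each fast $k$. Suppose that $k_1<\dots<k_p$, with $p\ge2$, are fast, have the same parity, and are assigned the same $j$. Then

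$$\rho^{p-2}\ell_{k_p}\le\ell_{k_1+2}\le A\,\ell_{k_p}.$$

So there are at most $2r(2+\log A/\log\rho)$ fast indices.

*Slow indices.* Put $Q_k=z(t_{k+1})$. For slow indices $k<l$, let $d=\nu(t_{l+1})-\nu(s_k)$. Componentwise, $0\le d\le\nu(t_{k+1})-\nu(s_k)$. Hence (5.8) gives

$$\langle d,Q_l-Q_k\rangle\ge W_{s_k}(t_{l+1})-W_{s_k}(t_{k+1})\ge\ell_k/\rho.$$

By (5.7), $d_j\max_{T_k}z_j\le\ell_k$ for each $j$. So for some $j$,

$$Q_{l,j}-Q_{k,j}\ge(r\rho)^{-1}\max_{T_k}z_j>0.$$

Give the pair $(k,l)$ one such colour $j$.

Consider a chain $k_0<\dots<k_p$ whose consecutive pairs all have colour $j$. Each step increases the $j$th component of $Q$ by at least $(r\rho)^{-1}Q_{k_p,j}$. Hence $p\le r\rho$.

We finish with the pigeonhole argument associated with the Erdős–Szekeres theorem [4]. Label each slow index by the $r$ lengths of the longest chains of each colour that end there. If $(k,l)$ has colour $j$, the $j$th label of $l$ exceeds that of $k$. So the labels are distinct, and there are at most $(r\rho+1)^r$ slow indices.

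Taking $\rho=(\log A)^{1/(2r)}$ gives

$$\bar k-1\le(2r)^r\sqrt{\log A}+4r+4r^2\Phi(A).$$

Since $N\le2\bar k+2$, the lemma follows. $\square$

The last lemma constructs a high peak with four constraints.

**Lemma 5.5** *There is an absolute constant $K_0$ with the following property. For each $\kappa\ge8$, with $\Lambda=e^\kappa$, there exist a $C^{1+}$ function $z:\mathbb R\to[0,\infty)^4$, a nondecreasing Lipschitz function $\nu:\mathbb R\to\mathbb R^4$, and a Lipschitz function $E:\mathbb R\to[0,\infty)$ such that:*

*(i) $z=0$ for $|t|\ge2$, $E=0$ for $|t|\ge1$, $\nu=0$ for $t\le-1$, $\nu$ is constant for $t\ge1$, and $z_j\dot\nu_j=0$ a.e.;*

*(ii) $|\nu|\le K_0$, $|\dot z|\le K_0\Lambda$, $|\ddot z|\le K_0\Lambda^2$, and $\kappa/\log\kappa\le E(0)=\max E\le\kappa$;*

*(iii) $D(s,t)\ge|E(t)-E(s)|-K_0\min\{1,\Lambda|t-s|\}$ for all $s,t$.*

**Proof.** All implied constants in this proof are absolute. Fix a smooth $\gamma:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Write $\hat t=\min\{|t|,1\}$, and set

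$$P(t)=\gamma(t)\Big(3-\frac{\operatorname{sgn}t}{\kappa}\log(1+\Lambda|t|)\Big),\qquad E(t)=\frac1{\log\kappa}\log\frac{1+\Lambda}{1+\Lambda\hat t}.$$

Then $P$ is $C^{1+}$, with $0\le P\le5$, $\dot P=O(\Lambda)$ and $\ddot P=O(\Lambda^2)$. For $|t|\ge1$ we have $\dot P=O(1)$.

Fix a smooth $1$-periodic $\chi:\mathbb R\to[0,1]$ that equals $0$ on some interval and $1$ on another. Fix smooth $1$-periodic functions $\pi_1,\pi_2\ge0$ of mean one, with $\pi_1\chi=0$ and $\pi_2(1-\chi)=0$. Define

$$(z_1,z_2)(t)=P(t)\,(\chi,1-\chi)(\Lambda t),\qquad(\dot\nu_1,\dot\nu_2)(t)=1_{[-1,0]}(t)\,(\pi_1,\pi_2)(\Lambda t),$$

$$(z_3,z_4)(t)=P(-t)\,(\chi,1-\chi)(\Lambda t),\qquad(\dot\nu_3,\dot\nu_4)(t)=1_{[0,1]}(t)\,(\pi_1,\pi_2)(\Lambda t),$$

with $\nu(-1)=0$. Properties (i) and (ii) follow directly.

For (iii) we must bound from above

$$R:=|E(t)-E(s)|-D(s,t)=2(E(t)-E(s))_++\langle\nu(t)-\nu(s),\dot z(t)\rangle.$$

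Since $\dot E=O(\Lambda)$, $\dot\nu=O(1)$ and $\dot z=O(\Lambda)$, we have $R=O(\Lambda|t-s|)$. It remains to show $R\le O(1)$.

Let $\Theta_-$ and $\Theta_+$ be the primitives of $1_{[-1,0]}$ and $1_{[0,1]}$ that vanish at $-1$. By periodicity, $\nu_1,\nu_2=\Theta_-+O(1/\Lambda)$ and $\nu_3,\nu_4=\Theta_++O(1/\Lambda)$. Hence

$$\langle\nu(t)-\nu(s),\dot z(t)\rangle=(\Theta_-(t)-\Theta_-(s))\dot P(t)-(\Theta_+(t)-\Theta_+(s))\dot P(-t)+O(1).\tag{5.9}$$

If $|t|\ge1$, this is $O(1)$ and $E(t)=0$, so $R\le O(1)$.

If $|t|\le1$, then $\dot P(t)=\dot P(-t)=-\Lambda/(\kappa(1+\Lambda|t|))$. Also $\Theta_-(s)-\Theta_+(s)=1-\hat s$ for all $s$. So (5.9) equals

$$\frac{1-\xi}\kappa+O(1),\qquad\text{where }\ \xi=\frac{1+\Lambda\hat s}{1+\Lambda|t|}.$$

Since $(\log\xi)_+\le\log\kappa+\xi/\kappa$ and $\log\kappa\ge2$,

$$2(E(t)-E(s))_+=\frac{2(\log\xi)_+}{\log\kappa}\le2+\frac\xi\kappa.$$

The terms in $\xi$ cancel in $R$, which proves (iii). $\square$

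## 6 Proofs of Theorems 3.1 and 4.2

**Proof of Theorem 3.1.** Let $I=[s,t]\subset[S,T]$ have length $\delta$. By (5.2) and Lemma 5.2,

$$|\bar u(t)-\bar u(s)|^2\le2\operatorname{av}_I|\bar u-\bar u(s)|^2+2\operatorname{av}_I|\bar u-\bar u(t)|^2\le K\big(\operatorname{osc}_IE+\omega(\delta)\big).\tag{6.1}$$

If $I'$ is either half of $I$, Lemma 5.2 gives

$$\min_{I'}E-\min_IE\le\operatorname{av}_{I'}(E-\min_IE)\le2\operatorname{av}_I(E-\min_IE)\le K\omega(\delta).$$

Bisect repeatedly towards a maximum point of $E$ in $I$. By continuity,

$$\operatorname{osc}_IE\le K\sum_{k\ge0}\omega(2^{-k}\delta).$$

With (6.1), this proves (A).

For (B) and (C) we need room on both sides of $I$, so we extend the system past the endpoints. Suppose that $(z_j(T),\dot z_j(T))\ne(0,0)$. Then $z_j$ has no zero in $[T-\eta,T)$ for small $\eta>0$, and $\nu_j$ is constant on $[T-\eta,T]$. Replacing every such $z_j$ by $0$ on this interval leaves $D$ unchanged there.

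We now have $z(T)=\dot z(T)=0$. Extend $z$, $\nu$ and $E$ as constants to the right of $T$. Then

$$D(s,t)=D(\min\{s,T\},\min\{t,T\})\ge-K\omega(|t-s|)\qquad\text{for }s,t\in[T-\eta,T+\eta].$$

The same construction works at $S$, where $\nu$ is right continuous.

Thus every sufficiently short $I\subset[S,T]$ is the middle third of an interval carrying a $K\omega(\delta)$-system. This system has the original $E$ on $I$, and its bounds $b_1,b_2$ do not depend on $I$. Lemma 5.3 and (6.1) give (B). Lemma 5.4, with $A$ a fixed multiple of $1/\omega(\delta)$, gives (C) for $r\ge1$. For $r=0$, (C) follows from (B). $\square$

**Proof of Theorem 4.2.**

*Step 1: Choice of scales.* We choose $\delta_i\to0$ and $\kappa_i\to\infty$ so that, with $\Lambda_i=e^{\kappa_i}$,

$$\varepsilon_i:=\omega(\delta_i/\Lambda_i)\ge\tfrac12\omega(\delta_i),\qquad\beta_i:=\Lambda_i\sqrt{\varepsilon_i}\to0.\tag{6.2}$$

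In case (A), for each $\Lambda>1$ there are arbitrarily small $\delta$ with $\omega(\delta/\Lambda)\ge\frac12\omega(\delta)$. Otherwise $\omega(\Lambda^{-k}\delta)\le2^{-k}\omega(\delta)$ for all small $\delta$, and (Z) would hold. So we may take any $\kappa_i\to\infty$ and then choose $\delta_i$ suitably small.

In case (B), take the $\delta_i$ from the hypothesis and put $\kappa_i=\frac14\log(1/\omega(\delta_i))$. Then (6.2) holds for large $i$, with $\beta_i\le\omega(\delta_i)^{1/4}$.

Passing to a subsequence, we arrange that $\kappa_i\ge8$, $\delta_i\le2^{-i}/8$ and $\beta_i\le c\,2^{-i}$ for $i\ge1$. Here $c>0$ is a small absolute constant.

*Step 2: A sequence of peaks.* Let $I_i=[2^{-i},\frac32\,2^{-i}]$, with midpoint $\tau_i$. Take the functions of Lemma 5.5 for $\kappa=\kappa_i$. With $t'=(t-\tau_i)/\delta_i$, set

$$z^i(t)=\frac{\varepsilon_i\delta_i}{\beta_i}z(t'),\qquad\nu^i(t)=\beta_i\nu(t'),\qquad E^i(t)=\varepsilon_iE(t'),\qquad\varphi^i(t)=\sqrt{\frac{\varepsilon_i}{E(0)}}\,E(t').$$

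The functions $z^i$, $E^i$, $\varphi^i$ and $\dot\nu^i$ vanish outside $I_i$.

Write $\Delta$ for the increment from $s$ to $t$, and abbreviate $\omega(|t-s|)$ to $\omega$. Let $D^i$ be the function (5.1) for $(z^i,\nu^i,E^i)$. Lemma 5.5 and (1.2) give

$$D^i(s,t)\ge|\Delta E^i|-K_0\omega,\qquad|\Delta\varphi^i|^2\le|\Delta E^i|,\qquad|\Delta\dot z^i|^2\le4K_0^2\omega.\tag{6.3}$$

Moreover, $|\dot z^i|$, $|\nu^i|$, $E^i$ and $\varphi^i$ are all $O(\beta_i)$.

From now on $z,\nu,E,\varphi$ denote the sums over $i$, defined on $[0,1]$, and $D$ is the corresponding function (5.1). For small $c$,

$$|\dot z(t)|,\ |\nu(t)|,\ E(t),\ \varphi(t)\le t/100.\tag{6.4}$$

These four functions are Lipschitz on $[\tau,1]$ for each $\tau>0$, and $z_j\,d\nu_j=0$.

If $t$ lies in no $I_i$, then $D(s,t)=E(s)=\sum_l|\Delta E^l|$. If $t\in I_i$, then

$$D(s,t)=D^i(s,t)+\sum_{l\ne i}|\Delta E^l|-\Big\langle\sum_{l\ne i}\Delta\nu^l,\dot z(t)\Big\rangle.$$

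The last term is at most $t/100$ in absolute value, and it vanishes unless $|t-s|\ge t/6$. It is therefore $O(\omega)$.

The $\varphi^l$ are non-negative and have disjoint supports, so $|\Delta\varphi|^2\le\sum_l|\Delta\varphi^l|^2$. At most two of the $\Delta\dot z^l$ are nonzero. Hence (6.3) gives, for all $s,t$,

$$|\Delta\varphi|^2\le D(s,t)+K\omega,\qquad|\Delta\dot z|^2\le K\omega.\tag{6.5}$$

*Step 3: The control.* Put $\bar u=(\dot z,\varphi,w)\in\mathbb R^6$, where $w>0$ is determined by

$$\tfrac12|\bar u|^2+\langle\nu,\dot z\rangle+E=2.$$

By (6.4), $|w(t)-2|\le t/100$. Taking increments in the defining equation gives

$$\tfrac12\Delta(|\bar u|^2)=D(s,t)-\langle\nu(s),\Delta\dot z\rangle.\tag{6.6}$$

Solving for $\Delta(w^2)$ and using (6.4), we find

$$|\Delta w|\le|D|+\tfrac1{50}|\Delta\dot z|+\tfrac1{100}|\Delta\varphi|.$$

Since $|D|\le1/50$, it follows that $|\Delta w|^2\le\frac1{10}(|D|+|\Delta\dot z|^2+|\Delta\varphi|^2)$. By (6.5), $|D|\le D+2K\omega$. Combining these estimates with (6.5) gives

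$$|\Delta\bar u|^2\le2D(s,t)+K\omega.$$

Set $\zeta=\bar u+(\nu,0,0)$. By (6.6), there is a constant $K_1$ such that

$$\langle\zeta(s),\bar u(t)-\bar u(s)\rangle=D(s,t)-\tfrac12|\Delta\bar u|^2\ge-K_1\omega.$$

Enlarge $K_1$ so that the modulus $\omega_1=\min\{K_1\omega,1\}$ satisfies $\omega_1(t)\ge t$ on $[0,1]$. Let $e$ be the sixth coordinate vector. By (6.4),

$$|\bar u(t)-2e|\le\tfrac{3t}{100},\qquad1\le\langle\zeta(t),e\rangle\le|\zeta(t)|\le3,\qquad|\zeta(t)|-\langle\zeta(t),e\rangle\le\tfrac{3t}{100}.\tag{6.7}$$

In particular $|\langle\zeta(s),\Delta\bar u\rangle|\le1$, and so

$$\langle\zeta(s),\bar u(t)-\bar u(s)\rangle\ge-\omega_1(|t-s|).\tag{6.8}$$

*Step 4: The control sets.* Define the compact convex sets

$$V(s)=\operatorname{co}\Big(\{\bar u(t)+\omega_1(|t-s|)e:t\in[0,1]\}\cup\big((3+\omega_1(s))e+\mathcal B\big)\Big).$$

Then $\bar u(s)\in V(s)$, and $d_H(V(s),V(t))\le\omega_1(|t-s|)$. We claim that

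$$\langle\zeta(s),u-\bar u(s)\rangle\ge0\tag{6.9}$$

for all $u\in V(s)$. For generators of the first kind, this follows from (6.7) and (6.8). For points of the ball, (6.7) bounds the left side below by $\omega_1(s)-\frac{9s}{100}-\frac{3s}{100}\ge0$.

Also $V(0)=3e+\mathcal B$, because

$$|\bar u(t)+\omega_1(t)e-3e|\le\tfrac{3t}{100}+1-\omega_1(t)\le1.$$

We now round off the corners. Let $\hat\zeta=\zeta/|\zeta|$, and let $\Gamma(\tau)$ be its Lipschitz constant on $[\tau,1]$. Put $\rho(t)=\int_0^t(1+\Gamma(\tau))^{-1}d\tau$. Then $\rho>0$ on $(0,1]$ and $\rho\Gamma\le1$, so $\rho$ and $\rho\hat\zeta$ are Lipschitz on $[0,1]$. Define

$$U(s)=V(s)+\rho(s)(\hat\zeta(s)+\mathcal B).$$

These sets are compact and satisfy (H3). We still have $\bar u(s)\in U(s)$, and (6.9) holds for all $u\in U(s)$.

Moreover $U(s)=\{\psi_s\le0\}$, where $\psi_0(u)=|u-3e|^2-1$ and

$$\psi_s(u)=\operatorname{dist}\big(u,\,V(s)+\rho(s)\hat\zeta(s)\big)^2-\rho(s)^2\qquad(s>0).$$

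Each $\psi_s$ is convex and $C^{1+}$, with nonzero gradient on the boundary of $U(s)$. By (6.9), $\bar u(s)$ lies on this boundary and $\nabla\psi_s(\bar u(s))$ is a nonzero multiple of $\zeta(s)$. Its sixth component is therefore nonzero. Up to sign, the vectors $G^T\nabla_xh_j$ are the first four coordinate vectors. This proves property 3.

*Step 5: Optimality.* Take $b=\nu(1)$. Then $(z,\bar u)$ is a process for $(\mathcal Q)$. By (6.9), it is a normal extremal with $h_j=-x_j$, $p=0$, $\mu_j=d\nu_j$ and $q=-\nu$.

Let $(x,u)$ be any process. By (6.9), its cost exceeds that of $(z,\bar u)$ by at least

$$\langle b,x(1)-z(1)\rangle-\int_0^1\langle\nu,\dot x-\dot z\rangle\,dt+\frac12\int_0^1|u-\bar u|^2dt=\int_0^1\langle x,d\nu\rangle+\frac12\int_0^1|u-\bar u|^2dt.$$

Here we integrated by parts, using $\nu(0)=0$ and $z_j\,d\nu_j=0$. Since $x\ge0$, it follows that $\bar u$ is the unique optimal control. So the problem is regular.

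Finally, by Lemma 5.5 and (6.2),

$$|\bar u(\tau_i+\delta_i)-\bar u(\tau_i)|^2\ge\varphi^i(\tau_i)^2\ge\frac{\kappa_i}{2\log\kappa_i}\,\omega(\delta_i).$$

As $\kappa_i\to\infty$, this proves (A). With $\kappa_i=\frac14\log(1/\omega(\delta_i))$, it proves (B). $\square$
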